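\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dP}{\delta_P}
\newcommand{\Qba}{Q_{\beta_\alpha}}
\newcommand{\Risk}{\mathcal{R}_n}

\title{Hausdorff rates and lower bounds for half-mass\\ conformal regions in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
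\maketitle

\begin{abstract}
We study how well the half-mass central set of Cholaquidis, Joly and Moreno
can be estimated in Hausdorff distance when the norm need not be Euclidean.
We take a miscoverage level $\alpha<1/2$ and impose their regularity
assumptions, with fixed, sufficiently large constants and Lipschitz level
sets. In every separable Banach space, the risk of their conformal region is
bounded in terms of the number of points that balls can shatter with a
margin. In every space $\R\oplus_pF$, with $p<\infty$ and $F$
infinite-dimensional, no estimator improves on this bound by more than a
constant factor. The minimax rate in $L_p[0,1]$, $1\le p<\infty$, is
$n^{-1/(2+\max\{p,2\})}$, and no infinite-dimensional space allows a rate
faster than $n^{-1/4}$. In the Schatten classes $S_p$, $p\ne2$, and in
$C[0,1]$, no estimator is uniformly consistent. For each $d\ge3$, the rate
$(\log n/n)^{1/2}$, which is suboptimal for the Euclidean norm of $\R^d$, is
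the minimax rate for norms arbitrarily close to it.
\end{abstract}

\section{Introduction}

Conformal prediction turns a non-conformity score into a prediction set with
guaranteed coverage \cite{vgs}. A score that uses only distances can be
applied without change to vectors, curves or covariance operators; see
\cite{lrw} for conformal methods for curves and \cite{pigoli} for distances
between operators. Cholaquidis, Joly and Moreno \cite{cjm} proposed a robust
score of this kind, the half-mass radius, which is related to the distance to
a measure of \cite{ccm}. The resulting region $\gamma^\alpha(\aleph_n)$
estimates a sublevel set $\Qba$ of the population half-mass radius.

The score and its contamination analysis are given in \cite{cjm} for a
general metric space, but the convergence theory is Euclidean. Proposition~6.8
there shows that the empirical central set, taken at the unknown level
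$\beta_\alpha$, converges to $\Qba$ in Hausdorff distance. Its proof places
this set between two population sets whose levels differ by a multiple of
$(d\log n/n)^{1/2}$. We ask whether this scale can be improved, and how much
of the result survives when the norm is changed.

Rates are known for several related problems. Uniform bounds for the
empirical distance to a measure on compact subsets of $\R^d$ are proved in
\cite{cmm}, together with a lower bound at a single point. Hausdorff bounds
for Tukey depth regions in $\R^d$ are given in \cite{brunel}. Uniform
convergence of distance distributions in metric spaces is studied in
\cite{dcm} under entropy conditions. These results do not describe how the
best attainable rate depends on the norm.

The relevant geometric quantity comes from learning theory. Shattering with a
margin governs uniform convergence \cite{abch} and the learning of partial
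concepts \cite{ahhm}, and logarithmic factors were recently removed from the
corresponding bounds \cite{ahmw,zou}. Margin problems in metric and Banach
spaces are studied in \cite{almw}, and sharp estimates for balls in $L_p$ are
obtained in \cite{ijn}. We use these ideas for our upper bound. The lower
bounds of learning theory do not transfer directly, because they put all the
mass on a finite shattered set. Such a law violates the assumptions of
\cite{cjm}, which constrain both the law of the score and the distribution of
distances from every point near the boundary of the target.

\paragraph{Our contribution.}
We fix $\alpha\in(0,1/2)$ and consider the laws that satisfy the three
assumptions of \cite{cjm} with fixed, sufficiently large constants, the third
in Lipschitz form. Let $\Risk(E)$ be the minimax risk over this class in a
separable Banach space $E$, for the Hausdorff distance truncated at one.
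\begin{itemize}
\item We define a critical scale $r_n(E)$ from the shattering properties of
balls, and show that the full conformal region has risk $O(r_n(E))$
(Theorem~\ref{thm:upper}). Conversely, $\Risk(E)\asymp r_n(E)$ whenever
$E=\R\oplus_pF$ with $p<\infty$ and $F$ infinite-dimensional
(Theorem~\ref{thm:char}). Thus the minimax rate is identified for every
infinite-dimensional space once one scalar coordinate is appended.

\item Every infinite-dimensional space has $\Risk(E)\ge cn^{-1/4}$
(Theorem~\ref{thm:dvo}). In $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, the
minimax rate is $n^{-1/(2+\max\{p,2\})}$ (Theorem~\ref{thm:Lp}).

\item The operator analogues of these spaces behave differently. In the
Schatten class $S_p$, for every $p\ne2$, the minimax risk does not tend to
zero. This includes the trace norm, and the same holds in $C[0,1]$
(Theorem~\ref{thm:schatten}).

\item For $3\le d\le n$, the worst rate over all norms on $\R^d$ is
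$(d\log(2+n/d)/n)^{1/2}$. It occurs for a single norm, independent of $n$,
which can be taken arbitrarily close to the Euclidean one. For the Euclidean
norm itself the rate is $\min\{(d/n)^{1/2},n^{-1/4}\}$
(Theorem~\ref{thm:finite}).
\end{itemize}

In each case where we identify the minimax rate, the procedure of \cite{cjm}
attains it without modification. The choice of the norm, however, can change
the rate or rule out uniform consistency.

\paragraph{Organization.}
Section~\ref{sec:conf} recalls the procedure. Section~\ref{sec:target} states
the assumptions and defines the risk. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the general upper and lower bounds, and
Section~\ref{sec:examples} applies them to particular spaces.
Appendix~\ref{app} contains two auxiliary estimates.

\section{Conformal inference with the half-mass radius}\label{sec:conf}

Throughout, $E\ne\{0\}$ is a separable real Banach space, $B(x,r)$ is a closed
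ball, and $[m]:=\{1,\dots,m\}$. For a Borel probability $P$ and $a\in(0,1)$,
put
\[
\delta_{P,a}(x):=\inf\{r>0:P(B(x,r))>a\},\qquad \dP:=\delta_{P,1/2}.
\]
These functions are $1$-Lipschitz. If $P$ is the empirical measure of $n$
points, then $\dP(x)$ is the distance from $x$ to its
$(\lfloor n/2\rfloor+1)$-th nearest neighbour \cite[Corollary~3.3]{cjm}.

Let $\aleph_n=(X_1,\dots,X_n)$ be i.i.d.\ with law $P$ and empirical measure
$P_n$. Given $z\in E$, set $X_{n+1}:=z$. For $i\in[n+1]$, let $R_i(z)$ be the
half-mass radius at $X_i$ of the empirical measure of the other $n$ points.
The conformal region is
\[
\gamma^\alpha(\aleph_n):=\big\{z\in E:
\#\{i\in[n+1]:R_i(z)\ge R_{n+1}(z)\}>\alpha(n+1)\big\}.
\]

\section{The population target and the minimax risk}\label{sec:target}

Fix $\alpha\in(0,1/2)$. Write $Q_\beta:=\{x\in E:\dP(x)\le\beta\}$ and
$\beta_\alpha:=\inf\{\beta:P(Q_\beta)\ge1-\alpha\}$. The target is $\Qba$. Put
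$I_u(x):=[\delta_{P,1/2-u}(x),\delta_{P,1/2+u}(x)]$. We express the assumptions
through one constant $M\ge4$.

\begin{assumption}\label{H1}
If $0<u\le1/M$ and $I_u(x)$ meets $[\beta_\alpha-1/M,\beta_\alpha+1/M]$, then
$I_u(x)$ has length at most $Mu$.
\end{assumption}

\begin{assumption}\label{H2}
For $0<t\le1/M$, both $P(\Qba\setminus Q_{\beta_\alpha-t})$ and
$P(Q_{\beta_\alpha+t}\setminus\Qba)$ lie in $[t/M,Mt]$.
\end{assumption}

\begin{assumption}\label{H3}
If $|\beta-\beta_\alpha|\le1/M$, then
$d_H(Q_\beta,\Qba)\le M|\beta-\beta_\alpha|$.
\end{assumption}

Here $d_H$ is the Hausdorff distance, which is infinite between the empty set
and a nonempty set. The first two assumptions are those of \cite{cjm}, and
\ref{H2} gives $P(\Qba)=1-\alpha$. The third is the Lipschitz version of their
continuity assumption. Hence all the laws in our lower bounds also satisfy the
original assumptions.

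\begin{definition}
Let $\mathcal P(E)$ be the class of laws that satisfy \ref{H1}--\ref{H3} and
$1/2\le\beta_\alpha\le2$; the last condition fixes the unit of length. The
\emph{minimax risk} is
\[
\Risk(E):=\inf_{\widehat S}\ \sup_{P\in\mathcal P(E)}
\Ex\min\{1,d_H(\widehat S,\Qba)\},
\]
where $\widehat S$ ranges over set-valued functions of $\aleph_n$ whose loss is
measurable.\footnote{Since $E$ is Polish, the suprema used below are
universally measurable. Probabilities are understood to be completed.}
\end{definition}

From now on $M\ge M_0(\alpha)$, the constant of Lemma~\ref{lem:family}. The
letters $c,C$ denote positive constants that may depend on $\alpha$ and $M$,
and on $p$ or $\varepsilon$ where these occur. They do not otherwise depend on
the space, and never depend on $n$ or $d$. The same applies to the constants
in $\asymp$.

\section{Upper bounds}\label{sec:upper}

\subsection{Shattering by balls}

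\begin{definition}
For $t>0$, the points $y_1,\dots,y_m\in E$ are \emph{$t$-shattered} if for
every $S\subset[m]$ there is $x_S\in E$ with $\|x_S-y_j\|\le1$ for $j\in S$ and
$\|x_S-y_j\|>1+t$ for $j\notin S$. Let $v_E(t)$ be the supremum of such $m$.
The \emph{critical scale} is
\[
r_n(E):=\inf\{t\in(0,1]:v_E(t)\le nt^2\},\qquad\inf\emptyset:=1.
\]
\end{definition}

The function $v_E$ is nonincreasing and at least one. Therefore
$r_n(E)\ge n^{-1/2}$, and $v_E(t)\le nt^2$ whenever $r_n(E)<t\le1$.

Balls may have infinite Vapnik--Chervonenkis dimension, so we compare balls of
slightly different radii. For $r,h>0$, let
\[
\Delta_n(r,h):=\sup_{x\in E}\max\big\{P(B(x,r))-P_n(B(x,r+h)),\
P_n(B(x,r))-P(B(x,r+h))\big\}.
\]
By Lemma~\ref{lem:dev}, there is a universal constant $C_0$ such that
\begin{equation}\label{eq:dev}
\Ex\Delta_n(r,h)\le C_0\sqrt{v_E(h/r)/n}.
\end{equation}

\subsection{Hausdorff convergence of the conformal region}

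\begin{thm}\label{thm:upper}
Assume \ref{H1}, \ref{H2} and $1/2\le\beta_\alpha\le2$. If
$Cr_n(E)\le s\le1/M$, then with probability at least
$1-6\exp\{-ns^2/(288M^2)\}$,
\begin{equation}\label{eq:sandwich}
Q_{\beta_\alpha-s}\subset\gamma^\alpha(\aleph_n)\subset Q_{\beta_\alpha+s}.
\end{equation}
Consequently,
\[
\Risk(E)\le\sup_{P\in\mathcal P(E)}
\Ex\min\{1,d_H(\gamma^\alpha(\aleph_n),\Qba)\}\le Cr_n(E).
\]
\end{thm}

\begin{proof}
We combine \eqref{eq:dev} with the bracketing argument of
\cite[Theorem~6.4]{cjm}. Put $h:=s/6$, $u:=h/M$ and
$\lambda_j:=\beta_\alpha+jh$. For $|j|\le6$ we have $0<\lambda_j<3$, and
\begin{equation}\label{eq:mass}
\begin{aligned}
\dP(x)<\lambda_j-h&\ \Longrightarrow\ P(B(x,\lambda_j))>1/2+u,\\
\dP(x)>\lambda_j+h&\ \Longrightarrow\ P(B(x,\lambda_j))\le1/2-u.
\end{aligned}
\end{equation}
Indeed, if either conclusion failed, $I_u(x)$ would contain both $\lambda_j$
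and $\dP(x)$. Its length would exceed $h=Mu$, contrary to \ref{H1}.

Write $r_n=r_n(E)$. For $C$ large enough we have $h/3\ge2r_n$,
$1/n\le r_n\le u/4$ and $2C_0r_n\le u/4$. Then
$v_E(h/\lambda_j)\le v_E(2r_n)\le4nr_n^2$, so
$\Ex\Delta_n(\lambda_j,h)\le u/4$. By \ref{H2},
$P(\dP>\lambda_{-1})\ge\alpha+u$ and $P(\dP\ge\lambda_1)\le\alpha-u/2$. The
bounded differences inequality shows that each of the following six events
fails with probability at most $e^{-nu^2/8}$:
\begin{gather*}
\Delta_n(\lambda_j,h)\le u/2\qquad(j=-4,-3,2,3),\\
\#\{i\le n:\dP(X_i)>\lambda_{-1}\}\ge\alpha n,\qquad
\#\{i\le n:\dP(X_i)\ge\lambda_1\}\le\alpha n-1.
\end{gather*}
Suppose that all six hold. Each empirical measure $\widetilde P$ used in a
score $R_i(z)$ differs from $P_n$ by at most $1/n$ on every set. For $j=\pm3$,
applying \eqref{eq:mass} at $\lambda_{j-1}$ and at $\lambda_{j+1}$ therefore
gives
\[
\dP(x)<\lambda_{j-2}\Longrightarrow\delta_{\widetilde P}(x)\le\lambda_j,
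\qquad
\dP(x)>\lambda_{j+2}\Longrightarrow\delta_{\widetilde P}(x)>\lambda_j .
\]
If $z\in Q_{\beta_\alpha-s}$, then $R_{n+1}(z)\le\lambda_{-3}$ and at least
$\alpha n$ other scores exceed $\lambda_{-3}$. Since
$\alpha n+1>\alpha(n+1)$, the point $z$ is accepted. If
$z\notin Q_{\beta_\alpha+s}$, then $R_{n+1}(z)>\lambda_3$ and at most
$\alpha n-1$ other scores exceed $\lambda_3$, so $z$ is rejected. This proves
\eqref{eq:sandwich}.

Under \ref{H3}, \eqref{eq:sandwich} implies
$d_H(\gamma^\alpha(\aleph_n),\Qba)\le Ms$. Integrating the tail bound shows
that the risk is at most $C(r_n+n^{-1/2})\le2Cr_n$.
\end{proof}

\begin{rem}\label{rem:fixed}
For a fixed law, $\Delta_n(r,h)\to0$ almost surely, because $P_n\to P$
uniformly over $[0,1]$-valued functions with Lipschitz constant $1/h$
\cite[Theorems~11.3.3 and~11.4.1]{dudleybook}. The proof above thus gives
$d_H(\gamma^\alpha(\aleph_n),\Qba)\to0$ almost surely for each
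$P\in\mathcal P(E)$, in every $E$. The negative results below concern
uniformity over $\mathcal P(E)$.
\end{rem}

\section{Lower bounds}\label{sec:lower}

\subsection{A family of regular laws}

We first construct laws in which a fixed fraction of the mass can be moved
freely without affecting the assumptions or the calibrated level. Let $e$ be a
unit vector and $w:=\alpha(1/2-\alpha)\le1/16$. Let $g$ be the function on
$[-1/2,1]$ that is constant on each of the following intervals, with the
indicated integrals:
\[
\begin{array}{c|cccc}
\text{interval}&[-\frac12,-\frac13)&[-\frac13,0)&[0,\frac23)&[\frac23,1]\\[3pt]
\hline
\text{integral}&(1-\alpha)/2&(\alpha-w)/2&(1-2\alpha-w)/2&\alpha/2
\end{array}
\]
Then $0<g_0\le g\le g_1$, with $g_0,g_1$ depending only on $\alpha$. Let $\mu$
be the image of $g(s)\,ds$ under $s\mapsto se$, plus an atom of mass $\alpha/2$
at $10e$. The total mass of $\mu$ is $1-w$, and the segment $[-1/2,0]e$ carries
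mass $(1-w)/2$.

\begin{lem}\label{lem:family}
Let $M_0(\alpha):=\max\{16,2/g_0,g_1\}$ and $M\ge M_0(\alpha)$. For every
probability $\nu$ on $B(0,1/8)$, the law $P:=\mu+w\nu$ belongs to
$\mathcal P(E)$ and has $\beta_\alpha=1$.
\end{lem}

\begin{proof}
For \ref{H1}, let $x\in E$, $u\le1/8$ and $I_u(x)=[a,b]$ with $a<b$. Each of
the sets $\{y:\|y-x\|\le a\}$ and $\{y:\|y-x\|\ge b\}$ has mass at least
$1/2-u\ge3/8>\alpha/2+w$. Hence both meet the segment $[-1/2,1]e$. The
$1$-Lipschitz function $s\mapsto\|se-x\|$ therefore takes values in $(a,b)$ on
a subset of $[-1/2,1]$ of length at least $b-a$. It follows that
$g_0(b-a)\le2u$.

For \ref{H2}, we compute $\dP$ on the support. If $1/3\le s\le1$, the ball
$B(se,s+1/3)$ contains $B(0,1/8)$, meets the segment in $[-1/3,1]e$, and misses
$10e$. Its mass is exactly $1/2$, and every larger concentric ball has greater
mass. Thus $\dP(se)=s+1/3$. The set $[-1/2,1/3]e\cup B(0,1/8)$ has diameter
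$5/6$ and mass greater than $1/2$, so $\dP\le5/6$ there. Finally,
$\dP(10e)\ge9$. Hence, for $5/6\le b\le4/3$,
\[
P(\dP>b)=\frac\alpha2+\int_{b-1/3}^1g(s)\,ds .
\]
This gives $\beta_\alpha=1$ and \ref{H2}.

For \ref{H3}, put $z:=e/4$. All the mass except the atom at $10e$ lies in
$K:=B(z,3/4)$. Let $7/8\le b'<b\le9/8$ and $x\in Q_b$. For $b<r<5/4$, the ball
$B(x,r)$ has mass greater than $1/2$. It therefore meets $K$, which implies
$\|x-z\|\le2$ and $10e\notin B(x,r)$. Set
\[
\theta:=\frac{b-b'}{b-3/4}\le\min\{1,8(b-b')\},\qquad
x':=(1-\theta)x+\theta z .
\]
By convexity of the norm,
$B(x,r)\cap K\subset B(x',(1-\theta)r+3\theta/4)$. Letting $r\downarrow b$
gives $\dP(x')\le b'$. Since $\|x-x'\|\le16(b-b')$, we obtain
$d_H(Q_b,Q_{b'})\le16(b-b')$.
\end{proof}

\subsection{From shattering to estimation}

We now place a shattered set inside $B(0,1/8)$. The centres of the shattering
balls will serve as test points near the boundary of the target.

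\begin{definition}\label{def:config}
Let $m\ge2$ and $t>0$. An \emph{$(m,t)$-configuration} consists of a unit
vector $e$, points $y_1,\dots,y_m$, and points $x_S$, $S\subset[m]$, such that
\begin{gather*}
\|y_j\|\le1/8,\qquad\|x_S+e\|\le1/8,\qquad\big|\|x_S\|-1\big|\le4t,\\
\|x_S-y_j\|\le1-t\quad(j\in S),\qquad\|x_S-y_j\|>1+t\quad(j\notin S).
\end{gather*}
\end{definition}

A configuration in a subspace of $E$ is also a configuration in $E$.

\begin{prop}\label{prop:lower}
There is $c_0=c_0(\alpha)\in(0,1/2]$ with the following property. If $E$
contains an $(m,t)$-configuration with $t\le c_0\min\{1,\sqrt{m/n}\}$, then
$\Risk(E)\ge t/13$.
\end{prop}

\begin{proof}
We use the usual reduction to testing finitely many laws \cite{tsybakov}. Let
$k:=\lfloor m/2\rfloor$ and $\zeta:=128g_1t/w$. Choose $c_0$ so small that the
hypothesis implies $\zeta\le1$ and $nw\zeta^2\le k/16$. For
$\sigma\in\{-1,1\}^k$, let $\nu_\sigma$ give mass $(1+\zeta\sigma_i)/(2k)$ to
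$y_{2i-1}$ and $(1-\zeta\sigma_i)/(2k)$ to $y_{2i}$. By
Lemma~\ref{lem:family}, $P_\sigma:=\mu+w\nu_\sigma$ lies in $\mathcal P(E)$ and
has target $Q^\sigma:=\{\delta_{P_\sigma}\le1\}$.

Fix $S$ and consider the convex function $f(s):=\|se-x_S\|$. Since
$f(-1)\le1/8$ and $f(0)\ge7/8$, we have $f(s)\le f(0)+3s/4$ on $[-1,0]$ and
$f(s)\ge f(0)+3s/4$ on $[0,\infty)$. As $|f(0)-1|\le4t$, it follows that
$f(s)\le1-t$ for $-1\le s\le-7t$, and $f(s)>1+t$ for $s\ge7t$. Writing
$\nu_\sigma(S)$ for the mass of $\{y_j:j\in S\}$, we get
\begin{equation}\label{eq:balance}
\Big|P_\sigma(B(x_S,r))-\tfrac12-w\big(\nu_\sigma(S)-\tfrac12\big)\Big|
\le7g_1t\qquad\text{for }|r-1|\le t .
\end{equation}

There is a set $\Sigma\subset\{-1,1\}^k$, with
$|\Sigma|\ge\max\{2,e^{k/8}\}$, such that any two distinct
$\sigma,\sigma'\in\Sigma$ admit $\omega\in\{-1,1\}^k$ with
\[
\langle\omega,\sigma\rangle\ge k/8,\qquad
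\langle\omega,\sigma'\rangle\le-k/8 .
\]
For $k\le4$, take two opposite vectors. For $k\ge5$, take a maximal set whose
pairwise Hamming distances exceed $k/4$; it has at least $e^{k/8}$ elements by
Hoeffding's inequality. If $\sigma,\sigma'$ differ in $D\ge2$ places, let
$\omega=\sigma$ in those places and let $\omega_i\sigma_i$ alternate in sign
elsewhere. Then $\langle\omega,\sigma\rangle$ and
$-\langle\omega,\sigma'\rangle$ are at least $D-1\ge D/2\ge k/8$.

Given such $\sigma,\sigma',\omega$, let $S$ consist of the indices $2i-1$ with
$\omega_i=1$ and the indices $2i$ with $\omega_i=-1$. Then
$\nu_\sigma(S)\ge1/2+\zeta/16$ and $\nu_{\sigma'}(S)\le1/2-\zeta/16$. Since
$w\zeta/16=8g_1t$, \eqref{eq:balance} gives $x_S\in Q^\sigma$ and
$\delta_{P_{\sigma'}}(x_S)\ge1+t$. The half-mass radius is $1$-Lipschitz, so
$d_H(Q^\sigma,Q^{\sigma'})\ge t$.

For any estimator, the events
$A_\sigma:=\{d_H(\widehat S,Q^\sigma)<t/2\}$, $\sigma\in\Sigma$, are thus
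disjoint. Let $P_*$ be the law obtained by replacing $\zeta$ with $0$. Then
$\int(dP_\sigma/dP_*)^2\,dP_*=1+w\zeta^2$, and the Cauchy--Schwarz inequality
gives
\[
\frac1{|\Sigma|}\sum_{\sigma\in\Sigma} P_\sigma^{\otimes n}(A_\sigma)
\le\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}
\big(e^{nw\zeta^2}P_*^{\otimes n}(A_\sigma)\big)^{1/2}
\le\Big(\frac{e^{k/16}}{|\Sigma|}\Big)^{1/2}\le2^{-1/4}.
\]
For some $\sigma$, the risk is therefore at least
$(1-2^{-1/4})t/2\ge t/13$.
\end{proof}

\subsection{Infinite-dimensional spaces}

For $1\le p<\infty$, let $\R\oplus_pF$ denote $\R\times F$ with norm
$\|(s,b)\|:=(|s|^p+\|b\|^p)^{1/p}$. The scalar coordinate allows us to move a
shattered set into the position required by Definition~\ref{def:config}. Put
$\kappa_p:=100^{-p}/(2p)$.

\begin{lem}\label{lem:lift}
Let $m\ge2$ and $0<\tau\le1$. Let $a_j$, $j\in[m]$, and $b_S$,
$S\subset[m]$, be vectors in $F$ of norm at most $2$. Suppose that there are
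real numbers $q_0,\dots,q_m$ such that $|\|b_S\|^p-q_0|\le\tau$ and
\[
\|b_S-a_j\|^p\le q_j-\tau\quad(j\in S),\qquad
\|b_S-a_j\|^p\ge q_j+\tau\quad(j\notin S).
\]
Then $\R\oplus_pF$ contains an $(m,\kappa_p\tau)$-configuration with
$\|y_j\|\le1/10$ and $\|x_S+e\|\le1/10$. If $\|b_S\|^p=q_0$ for all $S$, then
also $\|x_S\|=1$.
\end{lem}

\begin{proof}
The hypotheses imply $|q_j|\le4^p$ for $0\le j\le m$. Put $\lambda:=1/100$ and
$s_j:=(1-\lambda^pq_j)^{1/p}$, so that $|s_j-1|\le0.04$. Define
\[
e:=(1,0),\qquad x_S:=(-s_0,\lambda b_S),\qquad y_j:=(s_j-s_0,\lambda a_j).
\]
Then $\|y_j\|\le0.1$ and $\|x_S+e\|\le0.06$. Moreover,
\[
\|x_S\|^p=1+\lambda^p(\|b_S\|^p-q_0),\qquad
\|x_S-y_j\|^p=1+\lambda^p(\|b_S-a_j\|^p-q_j).
\]
On $[0.99,1.01]$, the derivative of $x\mapsto x^{1/p}$ lies strictly between
$1/(2p)$ and $2/p$. The remaining conditions follow, with
$t=\lambda^p\tau/(2p)$.
\end{proof}

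\begin{lem}\label{lem:lp-config}
For $1\le p<\infty$, $m\ge2$ and $0<t\le\kappa_pm^{-1/p}$, the space
$\ell_p^{m+1}$ contains an $(m,t)$-configuration with $\|y_j\|\le1/10$,
$\|x_S+e\|\le1/10$ and $\|x_S\|=1$.
\end{lem}

\begin{proof}
Put $\tau:=t/\kappa_p$. In $F=\ell_p^m$, let $a_j$ be the $j$-th basis vector,
and let $b_S$ have coordinates $\tau$ on $S$ and $-\tau$ elsewhere. Then
$\|b_S\|^p=m\tau^p\le1$ and $\|b_S-a_j\|^p=(m-1)\tau^p+(1\mp\tau)^p$, with the
minus sign when $j\in S$. Apply Lemma~\ref{lem:lift} with $q_0=m\tau^p$ and
$q_j=(m-1)\tau^p+1$.
\end{proof}

\begin{thm}\label{thm:dvo}
If $E$ is infinite-dimensional, then $\Risk(E)\ge cn^{-1/4}$.
\end{thm}

\begin{proof}
Let $m:=\lceil\sqrt n\rceil+1$ and $t:=cn^{-1/4}$, with $c$ small.
Lemma~\ref{lem:lp-config} gives an $(m,t)$-configuration in $\ell_2^{m+1}$.
Dvoretzky's theorem \cite{dvoretzky} states that $\ell_2^{m+1}$ embeds linearly
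into $E$ with distortion arbitrarily close to one. We can therefore choose a
linear map $T$ with $\|Te\|=1$ and
$(1+t/4)^{-1}\|x\|_2\le\|Tx\|\le(1+t/4)\|x\|_2$ for all $x$. The image under
$T$ is an $(m,t/2)$-configuration. Since $\sqrt{m/n}\ge n^{-1/4}$,
Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{thm}\label{thm:char}
Let $E=\R\oplus_pF$, where $1\le p<\infty$ and $F$ is an infinite-dimensional
separable Banach space. Then
\[
\Risk(E)\asymp r_n(E),
\]
with constants independent of $F$, and the conformal region attains this rate.
In particular, $\Risk(E)\to0$ if and only if $v_E(t)<\infty$ for all $t>0$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound is needed. Put $s:=r_n(E)/2$,
and let $K$ be a large constant depending on $\alpha$ and $p$. If
$s\le Kn^{-1/4}$, Theorem~\ref{thm:dvo} suffices. Otherwise
$m:=\lceil ns^2\rceil\ge K^4/s^2$. Since $s<r_n(E)$, there are $m$ points that
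are $s$-shattered.

Write these points as $y_j=(u_j,a_j)$ and the centres as $x_S=(z_S,b_S)$.
Translate so that $y_m=0$, and keep only the $2^{m-1}$ sets $S$ that contain
$m$. Then $\|x_S\|\le1$, and the choice $S=[m]$ shows that $\|y_j\|\le2$.

Put $\tau:=c_0s/2\le s/4$. The pairs $(z_S,\|b_S\|^p)$ lie in
$[-1,1]\times[0,1]$. Divide this rectangle into at most $C/\tau^2$ boxes, in
each of which $\|b_S\|^p$ and every $|z_S-u_j|^p$ vary by at most $\tau$. One
box contains at least $2^{m-1}\tau^2/C$ of the sets $S$. For $K$ large, this
number exceeds
\[
2^{m-1}e^{-(m-1)/8}\ge\sum_{i\le(m-1)/4}\binom{m-1}{i}.
\]
By Sauer's lemma, the sets in this box cut out all subsets of some
$J\subset[m-1]$ with $|J|\ge m/4\ge2$.

Fix a set $S_0$ in the box, and put $q_0:=\|b_{S_0}\|^p$ and
$q_j:=1+s/2-|z_{S_0}-u_j|^p$. For every $S$ in the box we have
$|\|b_S\|^p-q_0|\le\tau$. Also,
\[
\|b_S-a_j\|^p=\|x_S-y_j\|^p-|z_S-u_j|^p
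\]
is at most $q_j-s/2+\tau\le q_j-\tau$ if $j\in S$, and at least
$q_j+s/2-\tau\ge q_j+\tau$ if $j\notin S$. Lemma~\ref{lem:lift}, applied to the
indices in $J$, yields a $(|J|,\kappa_p\tau)$-configuration in $E$. Since
$\min\{1,\sqrt{|J|/n}\}\ge s/2$, Proposition~\ref{prop:lower} gives
$\Risk(E)\ge\kappa_p\tau/13\ge cr_n(E)$.

The last assertion follows from the definition of $r_n(E)$.
\end{proof}

\begin{rem}
We do not prove that $r_n(E)$ is a lower bound in every Banach space. For the
spaces considered next, we construct configurations directly.
\end{rem}

\section{Rates in particular spaces}\label{sec:examples}

All upper bounds in this section come from Theorem~\ref{thm:upper}, so they
hold for the conformal region.

\subsection{Lebesgue spaces}

\begin{thm}\label{thm:Lp}
Let $1\le p<\infty$, and let $E$ be $\ell_p$ or $L_p[0,1]$. Then
$\Risk(E)\asymp n^{-1/(2+\max\{p,2\})}$.
\end{thm}

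\begin{proof}
Lemma~\ref{lem:Lp} gives $r_n(E)\le Cn^{-1/(2+\max\{p,2\})}$. For $p\le2$ the
lower bound is Theorem~\ref{thm:dvo}. For $p>2$, note that $E$ contains every
$\ell_p^{m+1}$ isometrically. Apply Lemma~\ref{lem:lp-config} and
Proposition~\ref{prop:lower} with $m=\lceil n^{p/(p+2)}\rceil+1$ and
$t=cn^{-1/(p+2)}$.
\end{proof}

\subsection{Operators and continuous functions}

Let $S_p$ be the space of compact self-adjoint operators on $\ell_2$ whose
eigenvalue sequence lies in $\ell_p$, normed by the $\ell_p$-norm of that
sequence. The cases $p=1,2,\infty$ give the trace, Hilbert--Schmidt and
operator norms.

\begin{thm}\label{thm:schatten}
We have $\Risk(S_2)\asymp n^{-1/4}$. If $E=S_p$ with
$p\in[1,\infty]\setminus\{2\}$, or if $E=C[0,1]$, then $\inf_n\Risk(E)>0$.
\end{thm}

\begin{proof}
The space $S_2$ is isometric to $\ell_2$. In the other cases, by
Proposition~\ref{prop:lower}, it suffices to find one $t\in(0,c_0]$ such that
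$E$ contains an $(m,t)$-configuration for every $m\ge2$.

Let $p<\infty$, $p\ne2$, and $N:=2^m$. Consider the Pauli matrices
\[
U=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
On $(\R^2)^{\otimes m}$, let $Z_j$ act as $Z$ on the $j$-th factor, and let
$U_T$ act as $U$ on each factor in $T\subset[m]$. Both act as the identity on
the remaining factors, and both are symmetric involutions.

If $j\in T$, they anticommute, so $(U_T-Z_j)^2=2I$. If $j\notin T$, they
commute, and $(U_T-Z_j)^2=2I-2U_TZ_j$. In that case $U_TZ_j$ is a symmetric
involution with trace zero, so the singular values of $U_T-Z_j$ are $0$ and
$2$, each with multiplicity $N/2$. Hence
\[
\frac1N\|U_T-Z_j\|_{S_p}^p=
\begin{cases}2^{p/2},&j\in T,\\ 2^{p-1},&j\notin T.\end{cases}
\]
These values differ because $p\ne2$, and they do not depend on $m$.

Take the unit vectors $a_j:=N^{-1/p}Z_j$ and $b_S:=N^{-1/p}U_T$, where $T=S$ if
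$p>2$ and $T=[m]\setminus S$ if $p<2$. Lemma~\ref{lem:lift} applies in the
space $F$ of symmetric $N\times N$ matrices, with $q_0=1$,
\[
q_j=\tfrac12(2^{p/2}+2^{p-1}),\qquad
\tau=\min\{c_0,\tfrac12|2^{p/2}-2^{p-1}|\}.
\]
Finally, $\R\oplus_pF$ embeds isometrically into $S_p$ by means of block
diagonal matrices.

Both $S_\infty$ and $C[0,1]$ contain $\ell_\infty^m$ isometrically. In that
space, let $e:=(1,\dots,1)$ and $t:=\min\{c_0,1/32\}$. Let $y_j$ have $j$-th
coordinate $0$ and all other coordinates $-1/8$. Let $x_S$ have coordinates
$-1+2t$ on $S$ and $-1-2t$ elsewhere. The norm of $x_S-y_j$ is attained at
coordinate $j$. It equals $1-2t$ if $j\in S$ and $1+2t$ otherwise, so these
points form an $(m,t)$-configuration.
\end{proof}

\begin{rem}
For each $n$, the laws used for $S_p$ are carried by a bounded set of finite
symmetric matrices. The problem is invariant under translations, so they can
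be taken to be laws of covariance matrices. A related difference between
commutative and non-commutative $L_p$-spaces is known for the stability of the
norm \cite{nhany}.
\end{rem}

\subsection{Finite dimension}

Write $|\cdot|$ for the Euclidean norm, and put
$\psi_{n,d}:=\min\{1,(d\log(2+n/d)/n)^{1/2}\}$.

\begin{thm}\label{thm:finite}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] For the Euclidean norm on $\R^d$,
$\Risk\asymp\min\{(d/n)^{1/2},n^{-1/4}\}$.
\item[(ii)] For every norm on $\R^d$, $\Risk\le C\psi_{n,d}$.
\item[(iii)] For every $\varepsilon>0$ there is a norm on $\R^d$, with
$|x|\le\|x\|\le(1+\varepsilon)|x|$, for which $\Risk\ge c\psi_{n,d}$ for all
$n\ge1$.
\end{enumerate}
\end{thm}

Part (iii) is a quantitative relative of the theorem of Nasz\'odi and Taschuk
\cite{nt} that the homothets of a convex body in $\R^3$ can have infinite
Vapnik--Chervonenkis dimension. In the plane that dimension is at most three
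\cite{nt}, so by Theorem~\ref{thm:upper} no logarithm occurs there.

\begin{proof}
(i) Euclidean balls have Vapnik--Chervonenkis dimension $d+1$ \cite{dudley}.
Together with Lemma~\ref{lem:Lp}, this gives $v_E(t)\le\min\{d+1,Ct^{-2}\}$
for $t\le1$, and hence the upper bound. For the lower bound, let
$m:=\min\{d-1,\lceil\sqrt n\rceil+1\}$. Since $\sqrt{m/n}\le3m^{-1/2}$,
Lemma~\ref{lem:lp-config} and Proposition~\ref{prop:lower} apply with
$t=c\sqrt{m/n}$.

(ii) Suppose that $y_1,\dots,y_m$ are $t$-shattered. The $2^{m-1}$ centres
$x_S$ with $m\in S$ lie in $B(y_m,1)$, and their mutual distances exceed $t$.
Comparing volumes gives $v_E(t)\le1+d\log_2(1+2/t)$, whence
$r_n(E)\le3\psi_{n,d}$.

(iii) We remove small caps from the Euclidean ball, at infinitely many scales.
Choose $l_0\ge16$ with $6\cdot16^{-l_0}\le\varepsilon$. For $l\ge l_0$, put
\[
\theta_l:=2^{-l},\qquad t_l:=\theta_l^4,\qquad
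e_l:=(\cos\theta_l,\sin\theta_l,0,\dots,0).
\]
Let $V_l,W_l$ be orthogonal subspaces of $e_l^\perp$, each of dimension
$k:=\lfloor(d-1)/2\rfloor\ge d/4$. In each of them, the ball of radius
$\theta_l/40$ contains at least $(160\theta_l)^{-k}\ge2^{kl/2}$ points with
mutual distances at least $4\sqrt{t_l}$. Let
$m_l:=\lfloor kl/2\rfloor\ge dl/16$. Choose distinct such points $a_j\in V_l$,
$j\in[m_l]$, and $b_S\in W_l$, $S\subset[m_l]$. Suppressing the index $l$,
define
\begin{gather*}
A_j:=\sqrt{1-|a_j|^2},\qquad B_S:=\sqrt{1-|b_S|^2},\\
y_j':=a_j-(1-A_j)e_l,\qquad x_S':=-b_S-B_Se_l,\qquad z_{jS}:=y_j'-x_S'.
\end{gather*}
Then $|x_S'|=1$, and expanding the square gives
\[
|z_{jS}|^2=1+2(1-A_j)(1-B_S)\in[1,1+t_l].
\]
Both $z_{jS}$ and $-x_S'$ lie within $\theta_l/10$ of $e_l$.

Two vectors $z_{jS}$ from the same scale, with different pairs $(j,S)$, are at
distance at least $4\sqrt{t_l}$. If $l<l'$, then
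$|e_l-e_{l'}|\ge\theta_l/\pi$. Vectors from these two scales are therefore at
distance at least $\theta_l/7\ge4\sqrt{t_l}$. Thus any two distinct vectors
$z,z'$, from scales $l,l'$, satisfy
\begin{equation}\label{eq:caps}
0\le\langle z,z'\rangle=\tfrac12\big(|z|^2+|z'|^2-|z-z'|^2\big)
\le1-7\max\{t_l,t_{l'}\}.
\end{equation}
For $l\ne l'$, the same bound holds with $-x_S'$ in place of $z$. Define
\[
\|x\|:=\max\Big\{|x|,\ \sup_{l\ge l_0}\
\max_{S\subset[m_l],\ j\in[m_l]\setminus S}
(1+4t_l)\,|\langle z_{jS},x\rangle|\Big\}.
\]
This is a norm, and $|x|\le\|x\|\le(1+6t_{l_0})|x|\le(1+\varepsilon)|x|$. By
\eqref{eq:caps}, at scale $l$ we have
\[
\|z_{jS}\|\le1+t_l\ \ (j\in S),\qquad
\|z_{jS}\|\ge1+4t_l\ \ (j\notin S),\qquad
1\le\|x_S'\|\le1+6t_l .
\]
It follows that $e:=e_l/\|e_l\|$, $y_j:=(1-2t_l)y_j'$ and
$x_S:=(1-2t_l)x_S'$ form an $(m_l,t_l)$-configuration.

Given $n$, let $l\ge l_0$ be the least integer such that
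$t_l\le c_0\min\{1,\sqrt{dl/(16n)}\}$. Proposition~\ref{prop:lower} gives
$\Risk\ge t_l/13$. If $l=l_0$, this bound is a positive constant. Otherwise
minimality gives $t_l\ge c\min\{1,\sqrt{dl/n}\}$. The inequality defining $l$
implies $n/d\le l\cdot256^l$, so $\log(2+n/d)\le7l$. Hence
$t_l\ge c\psi_{n,d}$.
\end{proof}

\begin{cor}
For every $\varepsilon>0$ there is a norm on $\ell_2$, with
$|x|\le\|x\|\le(1+\varepsilon)|x|$, for which $\inf_n\Risk>0$.
\end{cor}

\begin{proof}
Repeat the last construction at a single scale $l\ge l_0$ with $t_l\le c_0$,
taking $V_l$ and $W_l$ infinite-dimensional. Their balls of radius
$\theta_l/40$ contain infinite $4\sqrt{t_l}$-separated sets. We may therefore
let $j$ range over $\mathbb N$ and $S$ over its finite subsets. The resulting
space contains an $(m,t_l)$-configuration for every $m\ge2$, and
Proposition~\ref{prop:lower} applies.
\end{proof}

\appendix
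\section{Technical results}\label{app}

We claim no novelty for the two lemmas below, and prove them in order to have
the exact forms that we use. Bounds of the first type, free of logarithms, are
due to \cite{ahmw,zou}. The use of approximate completions of partial concepts
and of chaining comes from those papers.

\begin{lem}\label{lem:dev}
Inequality \eqref{eq:dev} holds for every Borel probability $P$ on $E$ and all
$r,h>0$.
\end{lem}

\begin{proof}
All constants in this proof are universal. We may assume that
$v:=v_E(h/r)\le n$. Let $f_x(y)$ be $1$ if $\|x-y\|\le r$, be $-1$ if
$\|x-y\|>r+h$, and be $0$ otherwise. No set of more than $v$ points receives all
$\pm1$ patterns from these functions. Let $\mathcal F\subset\{-1,0,1\}^n$ be
their restriction to any $n$ points, and let $\xi_1,\dots,\xi_n$ be independent
random signs. We claim that
\begin{equation}\label{eq:rad}
\Ex\max_{f\in\mathcal F}W(f)_+\le C\sqrt{vn},\qquad
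W(f):=\sum_{i=1}^n\big(2\cdot\one\{f_i=\xi_i\}-1\big).
\end{equation}

To deduce the lemma, replace $P$ by the empirical measure of an independent
sample, using Jensen's inequality, and exchange the two samples at random.
With $Y_i^{1},Y_i^{-1}$ i.i.d.\ with law $P$, each of the two suprema in
$\Delta_n$ leads to the summands
\begin{multline*}
\one\{Y_i^{\xi_i}\in B(x,r)\}-\one\{Y_i^{-\xi_i}\in B(x,r+h)\}\\
=\big(\one\{f_x(Y_i^{1})=\xi_i\}-\tfrac12\big)
+\big(\one\{f_x(Y_i^{-1})=-\xi_i\}-\tfrac12\big).
\end{multline*}
Applying \eqref{eq:rad} conditionally to both parts gives \eqref{eq:dev}. It
remains to prove \eqref{eq:rad}.

\emph{Approximate completions.} Say that $\phi\in\{-1,1\}^n$ \emph{errs} at $i$
if $\phi_i=-f_i$. We use the one-inclusion prediction rule of \cite{hlw}, in
its form for partial concepts \cite{ahhm}. This rule depends only on
$\mathcal F$. On any finite sequence of points at which some $f\in\mathcal F$ is
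nonzero, it mispredicts at most $v$ of the labels when each is predicted from
the others.

Train this rule on $k:=20v$ points drawn from a law $\pi$ on $[n]$ and labelled
by $f$, discarding those with label zero. By exchangeability, the expected
$\pi$-mass of its errors is at most $v/(k+1)$. This mass is thus at most $1/10$
with probability at least $1/2$. Define the rule arbitrarily on inputs that
are inconsistent with $\mathcal F$.

For $l\ge1$, take the majority vote of $2l$ such predictors, each trained on
$k$ independent \emph{uniform} elements of $[n]\times\{-1,0,1\}$. For each fixed
$f\in\mathcal F$, the vote errs at no more than $2^{-l}n$ points with
probability at least $e^{-C_1vl^2}$. This follows by boosting. Before each
round, give the point $i$ weight $3^a$, where $a$ is the number of earlier
predictors that err at $i$. Let $\pi$ be the normalized weights, so that
$\pi(i)\le9^l/n$. The law of a $\pi$-sample labelled by $f$ has density at most
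$(3\cdot9^l)^k$ with respect to the uniform law. Hence, given the past, the
next predictor has $\pi$-error at most $1/10$ with probability at least
$\frac12(3\cdot9^l)^{-k}$. If this happens in all $2l$ rounds, the final total
weight is at most $1.2^{2l}n$. Every point where the vote errs has weight at
least $3^l$, so there are at most $0.48^ln$ such points.

Let $\mathcal G_l$ be a list of $\lceil(l+1)e^{C_1vl^2}\rceil$ independent
copies of this vote, independent of $\xi$. Then
$\log|\mathcal G_l|\le Cvl^2$. For each fixed $f$, with probability at least
$1-\sum_{l\ge1}e^{-l-1}>1/2$, every $\mathcal G_l$ contains a vector $\phi^l$
with at most $2^{-l}n$ errors.

\emph{Chaining.} Suppose that $f$ has such approximations. Let $D$ denote
Hamming distance, and put $D_l:=D(\phi^l,\phi^{l+1})$. At a coordinate where
neither $\phi^l$ nor $\phi^{l+1}$ errs,
\[
2\cdot\one\{f_i=\xi_i\}-1\le
\tfrac12\xi_i(\phi_i^l+\phi_i^{l+1})-\one\{\phi_i^l\ne\phi_i^{l+1}\}.
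\]
At the other coordinates this fails by at most $2$. Therefore
\[
W(f)\le\langle\xi,\phi^l\rangle
+\tfrac12\langle\xi,\phi^{l+1}-\phi^l\rangle-D_l+3\cdot2^{-l}n .
\]
Put $J:=\lceil\log_2(2n/v)\rceil$. Use this inequality at the first $l<J$ with
$D_l>6\cdot2^{-l}n$, or at $l=J$ if there is none. Telescoping gives
\[
W(f)_+\le Y:=\max_{\phi\in\mathcal G_1}\langle\xi,\phi\rangle_+
+\sum_{l<J}Y_l+Y'+2v .
\]
Here $Y_l$ is the maximum of $\langle\xi,\phi'-\phi\rangle_+$ over the pairs in
$\mathcal G_l\times\mathcal G_{l+1}$ with $D(\phi,\phi')\le6\cdot2^{-l}n$, or
zero if there are none. The term $Y'$ is the maximum of
$\frac12(\langle\xi,\phi'-\phi\rangle-D(\phi,\phi'))_+$ over all pairs in
$\mathcal G_l\times\mathcal G_{l+1}$, $l\le J$.

The sub-Gaussian maximal inequality bounds the expectation of the first term
by $C\sqrt{vn}$, and gives $\Ex Y_l\le Cl2^{-l/2}\sqrt{vn}$. For each fixed
pair, $\frac12\langle\xi,\phi'-\phi\rangle$ is a sum of $D(\phi,\phi')$
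independent signs, so
$\Ex\exp\{\frac12(\langle\xi,\phi'-\phi\rangle-D(\phi,\phi'))\}\le1$. Hence
\[
\Ex Y'\le\log\Big(1+\sum_{l\le J}|\mathcal G_l||\mathcal G_{l+1}|\Big)
\le CvJ^2\le C\sqrt{vn},
\]
and $\Ex Y\le C\sqrt{vn}$. Finally, condition on $\xi$ and take $f$ to maximize
$W$. Then $Y\ge\max_fW(f)_+$ with conditional probability at least $1/2$. Thus
$\Ex\max_fW(f)_+\le2\Ex Y$, which proves \eqref{eq:rad}.
\end{proof}

Sharp estimates of the next type are due to Ivanov, Jung and Nasz\'odi
\cite{ijn}, who also use Schoenberg's embedding for $p\le2$.

\begin{lem}\label{lem:Lp}
If $E$ is an $L_p$-space, $1\le p<\infty$, then
$v_E(t)\le Ct^{-\max\{p,2\}}$ for $0<t\le1$.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_{m+1}$ be $t$-shattered, with $m\ge1$ and $y_{m+1}=0$. Then
$\|y_j\|\le2$. For every $\xi\in\{-1,1\}^m$ there is $x_\xi$ with
$\|x_\xi\|\le1$ and $\xi_j(\|x_\xi-y_j\|^p-1-t/2)\ge t/2$ for all $j\le m$.
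Summing over $j$ and averaging over $\xi$ gives
\begin{equation}\label{eq:Lp}
\frac{mt}2\le\sqrt m+\Gamma,\qquad
\Gamma:=\Ex\sum_{j\le m}\xi_j
\big(\|x_\xi-y_j\|^p-\|x_\xi\|^p-\|y_j\|^p\big).
\end{equation}

For $p\le2$, Schoenberg's theorem \cite{schoenberg} provides a map $\Phi$ into
a Hilbert space with $\Phi(0)=0$ and $|\Phi(x)-\Phi(y)|^2=\|x-y\|^p$. Then
$\Gamma=-2\Ex\langle\Phi(x_\xi),\sum_j\xi_j\Phi(y_j)\rangle\le4\sqrt m$, so
$m\le100/t^2$.

Now let $p>2$ and $\lambda:=m^{1-1/p}$. For real numbers $a_1,\dots,a_m$, put
$G(s):=\sum_j\xi_j(|s-a_j|^p-|s|^p-|a_j|^p)$. We show that
\begin{equation}\label{eq:scalar}
\Ex\sup_{s\in\R}\big(G(s)-\lambda|s|^p\big)\le Cm^{-1/p}\sum_j|a_j|^p .
\end{equation}
By homogeneity we may assume that $\sum_j|a_j|^p=m$. Then
$(\sum_j|a_j|^{2p-2})^{1/2}$ and $(\sum_ja_j^2)^{1/2}$ are both at most
$\lambda$. The coefficient of $\xi_j$ in $G'(s)$ is at most
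$C(|a_j|^{p-1}+|a_j||s|^{p-2})$ in absolute value. Khintchine's inequality
therefore gives
\[
\big(\Ex|G'(s)|^{p+1}\big)^{1/(p+1)}\le C\lambda(1+|s|^{p-2}).
\]
Since $G(0)=0$, the supremum in \eqref{eq:scalar} is at most
$\int_\R(|G'(s)|-p\lambda|s|^{p-1})_+\,ds$. The expected integrand is at most
$C\lambda$ for $|s|\le1$. For $|s|>1$, the inequality
$(a-b)_+\le a^{p+1}/b^p$ bounds it by $C\lambda s^{-2}$. This proves
\eqref{eq:scalar}.

Apply \eqref{eq:scalar} with $a_j=y_j(\omega)$, evaluate at $s=x_\xi(\omega)$,
and integrate over $\omega$. We obtain $\Gamma\le C\lambda$, and \eqref{eq:Lp}
gives $m\le Ct^{-p}$.
\end{proof}

\end{document}
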